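# Labeling Big Data Faster than Nearest-Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets for $k$-means and $k$-median can be built in near-linear time, so good centers for a large dataset can be found on a small summary. The points must still be labeled afterwards, which is usually done by searching for approximately nearest centers. We show how to label faster than the known bounds for that search.

Given $n$ points and $k$ centers, our algorithms partition the points into at most $k$ clusters at nearly the cost of the given centers. They may relocate centers, but they add none. For $k$-means, a factor $\alpha$ in the cost takes time roughly $k^{(\sqrt\alpha-\sqrt{\alpha-1})^2}$ per point, whereas optimal locality-sensitive hashing has exponent $1/(2\alpha-1)$. A factor $1+\varepsilon$ takes time $k^{1-\Omega(\log\log(1/\varepsilon)/\log(1/\varepsilon))}$ per point in any dimension. In dimension $d$ it also takes only $2^{O(d)}\mathrm{poly}(\log n,1/\varepsilon)$ per point, a bound that the Strong Exponential Time Hypothesis rules out for nearest neighbors. Finally, we show that improving either exponent of $k$ would give a corresponding improvement for finding a planted correlation among random vectors.

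## 1 Introduction

When clustering is used for compression, the desired output is a representative for every input point. The number $k$ of representatives is then large, and comparing each of $n$ points in $\mathbb R^d$ with each of them takes $O(ndk)$ time.

Deng et al. [15] conjectured that an $nk$ term is unavoidable even for building a coreset, because points must be assigned to centers. Draganov, Saulpic and Schwiegelshohn [16] refuted this by observing that a crude assignment is enough, since oversampling makes up for its error. This removes the bottleneck from the search for centers. It returns in the last step, when the full dataset is labeled, and there any error goes directly into the cost of the output.

The standard remedy is approximate nearest-neighbor search. However, the $k$-means objective does not ask for nearest neighbors. It asks for a cheap partition into $k$ parts. This raises the following question: *is matching the cost of $k$ given centers easier than finding each point's nearest center?*

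**Our contributions.** For a multiset $P$ of $n$ points and a set $C$ of $k\le n$ centers, let $\mathrm{cost}_z(P,C)=\sum_{x\in P}\mathrm{dist}(x,C)^z$, with $z=1$ for $k$-median and $z=2$ for $k$-means. An *$\alpha$-labeling* is a map $\sigma:P\to\mathbb R^d$ that takes at most $k$ values and satisfies
$$\sum_{x\in P}|x-\sigma(x)|^z\le\alpha\cdot\mathrm{cost}_z(P,C).$$
Throughout, $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

**Theorem 1.1.** *For every $P$, $C$ and $\varepsilon\in(0,1/2)$, a $(1+\varepsilon)\beta^z$-labeling can be computed with high probability in expected time $\tilde O(nd+nQ)$ in each of the following cases.*

*(a) $\beta=1$ and $Q=9^d$.*

*(b) $\beta>1$ and $\delta>0$ are constants, and $Q=k^{(\beta-\sqrt{\beta^2-1})^2+\delta}$.*

*(c) $\beta=1$ and $Q=k^{1-\Omega(\log\log\kappa/\log\kappa)}$, where $\kappa=16+\min\{1/\varepsilon,\ d/\log k\}$.*

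Nothing is assumed about the spread of the data or the quality of $C$. Table 1 illustrates part (b).

| $k$-means cost factor $\alpha=\beta^2$ | 1.01 | 1.1 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| Optimal hashing for nearest neighbors [3, 4] | 0.980 | 0.833 | 0.500 | 0.333 | 0.143 |
| Theorem 1.1(b) | 0.819 | 0.537 | 0.268 | 0.172 | 0.072 |

*Table 1: Exponent of $k$ in the time per point, for $n=\Theta(k)$.*

The paper has three parts:

- We show that an algorithm may open extra centers at essentially no cost. Either equally many old centers can be closed cheaply, or few point-center pairs were in doubt to begin with.
- We show that extra centers remove the hardest instances of nearest-neighbor search. Where the search gets stuck, it has found a good place for a new center.
- We reduce the light bulb problem to labeling. This shows that our worst-case exponents in (b) and (c) meet known barriers for random inputs.

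## 2 Preliminaries and Related Work

### 2.1 On Labeling Strategies

Hashing finds $\beta$-approximate nearest centers in time roughly $nk^{\rho_q}+k^{1+\rho_u}$ whenever
$$\beta^2\sqrt{\rho_q}+(\beta^2-1)\sqrt{\rho_u}\ge\sqrt{2\beta^2-1},$$
and this is optimal in a model of hashing-based search [3, 4]. For $n=\Theta(k)$ it gives the exponent $1/(2\beta^2-1)$, which Theorem 1.1(b) improves for every $\beta>1$. When $n$ is much larger than $k$, hashing can afford larger tables and eventually wins. For $\beta^2=1.1$ this happens only beyond $n\approx k^{8.8}$.

For small $\varepsilon$ and $n=k$, the fastest published bound we know of is $nd+n^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$, due to Alman, Chan and Williams [2]. Under the Strong Exponential Time Hypothesis (SETH), the savings in the exponent must vanish with $\varepsilon$ [22].

In low dimension, the known bounds contain a factor $\varepsilon^{-\Omega(d)}$; see for example [6]. The reduction of Williams [24] from Orthogonal Vectors can be instantiated with dimension $o(\log n)$ and relative precision $n^{-o(1)}$. Under SETH, therefore, neither the bound of part (a) nor that of part (c) can hold for $(1+\varepsilon)$-approximate nearest neighbors.

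Closest to our question is the work of Bakshi et al. [7]. They estimate $\mathrm{cost}_1(P,C)$ in near-linear time, and give conditional hardness for reporting an accurate assignment *to the given centers*. Our problem differs in that centers may move.

### 2.2 Other Related Techniques

Using a crude solution to discard irrelevant scales follows [7, 16]. Li and Svensson [20] remove a constant number of extra centers from a $k$-median solution, by a different argument and in a large polynomial time.

The tree in Section 4.2 combines spherical filters [8] with the recentering of [3, 4]. Andoni et al. [5] store points close to the mean of each tree node in order to handle hard queries, and Daliri et al. [13] use auxiliary points to route graph searches. Both solve the usual problem, in which the answer is an input point.

Section 4.3 uses Clarkson's sampling argument [10], a greedy walk in the style of matching pursuit [21], and Valiant's method for detecting correlations [19, 23] with the random features of [18].

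### 2.3 Crude Tools

We work in the real RAM, with Gaussian sampling and the rounding and bit operations customary for quadtrees. We assume $k\ge2$ and $\varepsilon\ge1/n$, since brute force suffices otherwise.

**Dimension.** We may assume $d=O(\varepsilon^{-2}\log n)$, so that a distance computation costs $\tilde O(1)$. If $d$ is larger, apply a Johnson–Lindenstrauss map $\pi$ that preserves all distances in $P\cup C$ within $1\pm\varepsilon$, and label the projected instance. The map $\pi(x)\mapsto x$ is $(1-\varepsilon)^{-1}$-Lipschitz on $\pi(P)$ and extends to the whole space by Kirszbraun's theorem. Hence the same partition has centers in $\mathbb R^d$ whose cost is larger by a factor of only $1+O(\varepsilon)$. We output the mean of each part, or a $(1+\varepsilon)$-approximate geometric median [11], in total time $\tilde O(nd)$.

**Fact 2.1** (Chan [9]). *After $O(d^2k\log k)$ preprocessing of $k$ points, one can answer $\Lambda$-approximate nearest-neighbor queries in time $O(d^2\log k)$, where $\Lambda=O(d^{3/2})$.*

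Thus $\Lambda=\tilde O(1)$. We can also find a $\Lambda$-approximate nearest *other* center for every center. To do so, split $C$ in two according to each bit of the center's index, and query each center against the opposite part.

**Lemma 2.2.** *For some $R_0=O(\log k)$ there is a random partition of $\mathbb R^d$, evaluated in time $\tilde O(1)$ per point, with two properties. Points at distance at most $1$ are separated with probability at most $1/10$. Points at distance at least $R_0$ share a cell with probability at most $1/(10k)$.*

*Proof.* Following [14], concatenate $\ell=\lceil\log_2(10k)\rceil$ independent hashes $\lfloor(\langle\xi,x\rangle+s)/w\rfloor$, where $w=10\ell$, $\xi$ is a standard Gaussian vector and $s$ is uniform in $[0,w]$. One hash separates a pair at distance at most $1$ with probability at most $1/w$. It joins a pair at distance at least $R_0=2w$ with probability less than $1/2$. ∎

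## 3 Fast-Labels

**Technical Preview.** We will open extra centers and pay for them by closing old ones. An old center is cheap to close if it serves few points and has another center nearby. If there are few such centers, then most centers are isolated. This also helps us, because a crude search can miss a point's true center only when that center has a close neighbor. The two effects balance: there are only $\tilde O(n)$ doubtful point-center pairs for each center that we can afford to close.

**Formal Results.** We isolate the following single-scale task.

**Definition 3.1.** A *$\beta$-cover routine with overhead $Q$* receives $X\subseteq P$, $Y\subseteq C$, a radius $r$ and an integer budget $m\ge0$. It opens a set $A$ of at most $m$ extra centers. With probability at least $1-n^{-5}$, it gives every $x\in X$ with $\mathrm{dist}(x,Y)\le r$ a label in $C\cup A$ within distance $\beta r$. Its expected running time is
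$$\tilde O\Big(Q\Big(n+\frac{|X||Y|}{m+1}\Big)\Big).$$

For a nonnegative function $e$ on $P$, write $\|e\|=(\sum_x e(x)^z)^{1/z}$.

> **Algorithm 1: Fast-Labels$(P,C,\varepsilon)$**
>
> 1. Find a $\Lambda$-approximate nearest center $a(x)$ for each point, and a $\Lambda$-approximate nearest other center $\nu(c)$ for each center. Let $e(x)=|x-a(x)|$. If $\|e\|=0$, return $a$.
> 2. Let $u=\varepsilon\|e\|/(\Lambda n^{1/z})$ and $r_i=u(1+\varepsilon)^i$ for $0\le i\le I$, where $I$ is least with $r_I\ge\|e\|$.
> 3. Let $X_0=P$, and $X_i=\{x:e(x)\ge r_i/2\}$ for $i\ge1$. Let $Y_i=\{c:|c-\nu(c)|\le2\Lambda^2r_i\}$.
> 4. Let $M=\max_i\big\lfloor\frac{|Y_i|}{6}\big(\frac{u}{2\Lambda^2r_i}\big)^z\big\rfloor$, attained at $i=j$.
> 5. Run the cover routine on each $(X_i,Y_i,r_i)$ with budget $m=\lfloor M/(I+1)\rfloor$. Give each $x$ the closest of $a(x)$ and the labels it received.
> 6. Choose a set $Z\subseteq Y_j$ of $M$ centers, each labeling at most $2n/|Y_j|$ points, with $\nu(c)\notin Z$ for all $c\in Z$. Close each $c\in Z$ and move its points to $\nu(c)$.

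**Theorem 3.2.** *Given a $\beta$-cover routine with overhead $Q$, where $\beta,Q\ge1$, Algorithm 1 computes a $(\beta(1+3\varepsilon))^z$-labeling with high probability, in expected time $\tilde O(nQ)$.*

*Proof.* **Number of centers.** We check that $Z$ exists, assuming $M\ge1$. At least half of the centers in $Y_j$ label at most $2n/|Y_j|$ points. In the graph with edges $\{c,\nu(c)\}$, no subgraph has more edges than vertices, so the graph can be greedily 3-colored. Some color class contains at least $|Y_j|/6\ge M$ of these light centers, and we take $Z$ from it. We open at most $(I+1)m\le M$ centers and close $M$.

**Cost.** Let $f(x)=\mathrm{dist}(x,C)$. Since $e\le\Lambda f$, we have $n^{1/z}u\le\varepsilon\|f\|$.

Fix $x$, let $c$ be a nearest center, and let $i$ be least with $f(x)\le r_i$. Then $x\in X_i$, because $e(x)\ge f(x)>r_i/2$ when $i\ge1$. If $a(x)\ne c$, then $|c-a(x)|\le f(x)+e(x)\le2\Lambda r_i$, and so $c\in Y_i$. Whether or not $a(x)=c$, the label of $x$ after step 5 is therefore within distance
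$$\beta r_i\le\beta\big((1+\varepsilon)f(x)+u\big).$$
The $z$-th powers of the distances by which labels move in step 6 sum to at most
$$M\cdot\frac{2n}{|Y_j|}\cdot(2\Lambda^2r_j)^z\le nu^z.$$
By the triangle inequality for $\|\cdot\|$, the final distances have norm at most $\beta(1+3\varepsilon)\|f\|$.

**Time.** Markov's inequality and the definition of $M$ give
$$|X_i|\le n\Big(\frac{2\Lambda u}{\varepsilon r_i}\Big)^z,\qquad |Y_i|\le6(M+1)\Big(\frac{2\Lambda^2r_i}{u}\Big)^z,$$
the first bound being trivial for $i=0$. The radius cancels in the product, so $|X_i||Y_i|=\tilde O(n(M+1))$. Since $I=\tilde O(1)$ and $m+1\ge(M+1)/(I+1)$, all calls together take time $\tilde O(nQ)$. The other steps take time $\tilde O(n)$. ∎

## 4 Reducing the Overhead of a Cover

**Overview of the Approach.** Rescale so that $r=1$, and call $(x,y)\in X\times Y$ a *near pair* if $|x-y|\le1$. Consider any location $o$. If $|x-o|\le\beta$, then $o$ is an acceptable label for $x$. Otherwise the near pair is seen from $o$ under an angle whose sine is less than $1/\beta$, so that
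$$\Big\langle\frac{x-o}{|x-o|},\frac{y-o}{|y-o|}\Big\rangle\ge\sqrt{1-1/\beta^2}.\tag{1}$$
For $\beta^2=1+\varepsilon$ this correlation is about $\sqrt\varepsilon$, whereas nearest-neighbor search has to detect correlations of about $\varepsilon$. Our task is to exploit this while opening few locations.

### 4.1 Covering with stations

A *station* is a triple $(o,U,N)$ with $U\subseteq X$ and $N\subseteq Y$, such that all points of $U$ are within distance $\beta$ of $o$. It *contains* the pairs in $U\times N$.

**Lemma 4.1.** *Given a list of stations, we can open at most $m$ centers and give a label within distance $\beta$ to every $x$ that has a near pair contained in a station. The time is $\tilde O\big(\sum|U|+\frac{|X|}{m+1}\sum|N|\big)$.*

*Proof.* Process the stations in turn. If more than $|X|/(m+1)$ points of $U$ are still unlabeled, open $o$ and assign them to it. This happens at most $m$ times. Otherwise compare each unlabeled point of $U$ with all of $N$, and label it if a center within distance $\beta$ is found. ∎

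**Proposition 4.2.** *There is a $1$-cover routine with overhead $9^d$.*

*Proof.* Every point is within distance $1/2$ of the lattice $\mathbb Z^d/\sqrt d$. A ball of radius $3/2$ contains at most $(8\pi e)^{d/2}<9^d$ lattice points, because their cubes have volume $d^{-d/2}$ and lie in a ball of radius $2$. These lattice points can be listed by a breadth-first search from the one nearest to the ball's center.

Round each $x\in X$ to the lattice. For each resulting lattice point $o$, let $U$ be the points rounded to it, and let $N$ be the centers of $Y$ within distance $3/2$ of $o$. These stations contain all near pairs, and $\sum|N|\le9^d|Y|$. Apply Lemma 4.1. ∎

### 4.2 From small angles to faster hashing

**Proposition 4.3.** *For constants $\beta>1$ and $\delta>0$, there is a $\beta$-cover routine with overhead $k^{\rho+\delta}$, where $\rho=(\beta-\sqrt{\beta^2-1})^2$.*

*Proof.* **Parameters.** Let $\theta=\sqrt{1-1/\beta^2}$, so that $\rho=(1-\theta)/(1+\theta)$. Let $p_s$ be the probability that two standard Gaussians with correlation $s$ are both at least $t$. We use the standard facts that $p_s$ is nondecreasing in $s$, and that $\ln p_s=-(1+o(1))t^2/(1+s)$ for fixed $s\in[0,1]$ as $t\to\infty$. For $\tau\in(0,1/4)$, put
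$$b=\lceil3/p_\theta\rceil,\qquad S=\lceil p_1/p_{2\tau}\rceil,\qquad G=bp_1,\qquad F=2bp_{2\tau}.$$
As $t\to\infty$,
$$\ln G=(1+o(1))\,\rho\,\frac{t^2}2,\qquad \ln\frac GF=(1+o(1))\,\frac{1-2\tau}{1+2\tau}\cdot\frac{t^2}2.$$
Fix $\tau$ small and then $t$ large, so that $G>F$ and $\ln G/\ln(G/F)\le\rho+\delta/2$. With $H=\lceil\ln k/\ln(G/F)\rceil$ we have
$$kF^H\le G^H=O(k^{\rho+\delta/2}).\tag{2}$$

**The forest.** A node $v$ has points $X_v$, centers $Y_v$, an origin $o$, a radius $R$ and a level $h$. All of $Y_v$ lies within distance $R$ of $o$. Write $\hat x=(x-o)/|x-o|$.

Draw a partition from Lemma 2.2. Each cell that meets $Y$ gives a root of level $0$ and radius $R_0$. Its origin is any center of $Y$ in the cell. It receives the cell's points of $X$, and the cell's centers of $Y$ that are within distance $R_0$ of the origin. A node with $X_v,Y_v\ne\emptyset$ is processed as follows.

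1. Remove from $X_v$ the set $U$ of points within distance $\beta$ of $o$, and record the station $(o,U,Y_v)$. Stop if no points remain or if $R\le\beta-1$.
2. If $h=H$, compare all remaining pairs, label the points of the near pairs found, and stop.
3. Draw $x_1,\dots,x_S$ independently and uniformly from $X_v$. Consider the balls of radius $R'=R\sqrt{1-\tau^2}$ around $o$ and around each $o+\tau R\hat x_i$. Each ball defines a *ball child* of level $h$, with that ball's origin and radius, which receives all of $X_v$. Each center goes to the first ball that contains it. Let $Y'$ be the set of centers in no ball.
4. Draw $b$ independent standard Gaussian vectors $\xi$. Each defines a *filter child* with origin $o$, radius $R$ and level $h+1$. It receives the $x\in X_v$ with $\langle\xi,\hat x\rangle\ge t$ and the $y\in Y'$ with $\langle\xi,\hat y\rangle\ge t$.

**Correctness.** We claim that a near pair $(x,y)$ present at a node is, with probability at least $0.9$, either compared or contained in a station of that node's subtree. The depth is bounded, so we can use induction from the leaves.

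If $|x-o|\le\beta$, the claim is immediate. Otherwise $R\ge|y-o|>\beta-1$, so we reach step 2, which compares the pair if $h=H$. For $h<H$, condition on step 3. If $y$ enters a ball child, then so does $x$, and the induction hypothesis applies. If $y\in Y'$, then by (1) each filter child independently receives and resolves the pair with probability at least $0.9p_\theta$. All of them fail with probability at most $e^{-2.7}<0.1$. This proves the claim.

By Lemma 2.2, a near pair is present at a root with probability at least $0.8$. We build $O(\log n)$ independent forests and apply Lemma 4.1 to all their stations.

**Time.** Consider step 3 at a node, and a center $y$ with $|y-o|>R'\ge R/2$. Call $x$ *aligned* with $y$ if $\langle\hat x,\hat y\rangle\ge2\tau$. In that case
$$|y-o-\tau R\hat x|^2\le R^2-2\tau^2R^2+\tau^2R^2=R'^2.$$
So if a fraction $\phi$ of $X_v$ is aligned with $y$, then $\Pr[y\in Y']\le(1-\phi)^S$. Since $\phi(1-\phi)^S\le1/S$, the expected number of aligned pairs in $X_v\times Y'$ is at most $|X_v||Y_v|/S$. The expected number of pairs in all filter children is thus at most
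$$b\,(p_1/S+p_{2\tau})\,|X_v||Y_v|\le F\,|X_v||Y_v|.$$
Summed over the children of one kind, the expected counts grow by at most the following factors.

| | points | centers | pairs |
|---|---|---|---|
| ball children | $S+1$ | $1$ | $1$ |
| filter children | $G$ | $G$ | $F$ |

A path has at most $H$ filter steps and $K=O(\log\log k)$ ball steps, since each ball step shrinks the radius by a constant factor. Hence there are at most $(K+1)(H+1)^{K+1}=k^{o(1)}$ patterns of steps, and $(S+1)^K=k^{o(1)}$.

Apply the table to each pattern. In expectation,
$$\sum_v|X_v|\le k^{o(1)}G^H|X|,\qquad\sum_v|Y_v|\le k^{o(1)}G^H|Y|,$$
and step 2 compares at most $k^{o(1)}F^H|X||Y|$ pairs. Apart from step 2, a node takes time $\tilde O(|X_v|+|Y_v|)$. The stated overhead now follows from (2) and Lemma 4.1. ∎

### 4.3 From a greedy walk to a correlation gap

For accuracy close to $1$ we use matrix multiplication. This requires a *multiplicative* gap between the correlation of the right center and that of almost all others. We create the gap by moving the origin.

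Let $\eta\in(0,1/4]$ be the accuracy and $L=\log_2(1/\eta)$. Our goal is overhead $k^{1-\Omega(\log L/L)}$. By decreasing $\eta$ we may assume that $L$ exceeds a large absolute constant. We may also assume $L\le(\log_2k)/100$, since otherwise the claimed speed-up is polylogarithmic and brute force suffices. Set
$$g=L^{1/4},\qquad t=\Big\lfloor\frac{\log_2k}{100L}\Big\rfloor,\qquad B=\lfloor g^{2t}/4\rfloor .$$
Then $\frac18k^{\log_2L/(400L)}\le B\le k^{0.01}$.

**Lemma 4.4** [Proof in Section 7.1]. *Let $u_1,\dots,u_k$ have norm at most $1$, and let $v_1,\dots,v_{n'}$, with $n'\le n$, have squared norm at most $72/\eta$. Suppose that $V$ pairs satisfy $|\langle v_i,u_j\rangle|\ge1/g$. With probability $1-n^{-10}$, we can list all pairs with $|\langle v_i,u_j\rangle|\ge1$ in expected time $\tilde O(n'k/B+k^{1.5}+BV)$.*

Let $q=\lceil36g^2\rceil$, and draw a sample $\mathcal S$ of $s=\lceil B^2(2q+4)\ln k\rceil$ independent uniform centers from $C$. For a point $x$, let $a$ be its nearest sampled center and let $\Delta=|x-a|^2-1$. Suppose for now that $\Delta>\eta$ and $|x-a|\le R_0$. Let $h$ be the power of two with
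$$9g^2h^2<\Delta\le36g^2h^2.$$
For a location $o$, put $u_o(c)=(c-o)/|c-o|$, with $u_o(o)=0$, and let $\varphi_o(c)=\langle x-o,u_o(c)\rangle$.

> **Algorithm 2: Walk$(x)$**
>
> Start at $o=a$. While $|x-o|>1$ and some $c\in\mathcal S$ has $|\varphi_o(c)|\ge h$, replace $o$ by $o+\mathrm{sign}(\varphi_o(c))\,h\,u_o(c)$.

Each move decreases $|x-o|^2$ by at least $h^2$, so there are at most $q$ moves. If the walk ends with $|x-o|\le1$, then $o$ is a valid label. Otherwise we say that $x$ is *stuck* at $o$.

**Lemma 4.5.** *Let $x$ be stuck at $o$, and let $|x-y|\le1$. Then either $\varphi_o(y)\ge gh$, or the ball of radius $2gh$ around $o$ contains $y$ and no sampled center.*

*Proof.* For every $c$,
$$|x-c|^2=|x-o|^2-2\varphi_o(c)|c-o|+|c-o|^2.\tag{3}$$
Suppose $\varphi_o(y)<gh$. Since $|x-y|<|x-o|$, equation (3) gives $0<|y-o|<2\varphi_o(y)<2gh$. It also gives
$$|x-o|^2\le|x-y|^2+\varphi_o(y)^2\le1+g^2h^2.$$
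Every $c\in\mathcal S$ has $|\varphi_o(c)|<h$. If such a $c$ were in the ball, then (3) would give
$$|x-c|^2\le1+g^2h^2+4gh^2+4g^2h^2<1+\Delta=|x-a|^2,$$
contradicting the choice of $a$. ∎

**Proposition 4.6.** *There is a $\sqrt{1+\eta}$-cover routine with overhead $k^{1-\Omega(\log L/L)}$.*

*Proof.* We show that the overhead is $k/B$. If $m<k^{0.2}$, comparing all of $X\times Y$ is within the allowed time. Otherwise we treat each $x\in X$ as follows.

1. If $\Delta\le\eta$, label $x$ with $a$.
2. If $|x-a|>R_0$, compare $x$ with all centers in its cell, in each of $O(\log n)$ independent partitions from Lemma 2.2.
3. Otherwise run the walk. If $x$ is not stuck, open $o$ and label $x$ with it.
4. If $x$ is stuck, compare it with all centers having $|\varphi_o(c)|\ge gh$. If the ball of radius $2gh$ around $o$ misses $\mathcal S$, also compare $x$ with all centers in that ball.

Correctness follows from Lemmas 2.2 and 4.5.

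**Extra centers.** The *name* of a walk consists of $a$, $h$ and the sequence of signed centers that it uses. The name determines the endpoint $o$. Since $\eta<\Delta\le R_0^2$, there are at most $\log_2k$ values of $h$, and hence at most $s(2s+1)^q\log_2k$ names. The logarithm of this number is
$$O\big(\sqrt L\,(t\log L+\log\log k)\big)=O\Big(\frac{\log L}{\sqrt L}\log k+\sqrt{\log k}\,\log\log k\Big).$$
As $L$, and hence $k$, is large, there are at most $k^{0.05}$ names. In particular $s\le k^{0.05}$, and we stay within the budget.

**Sets that miss the sample are small.** Fix $x$, and consider all names that can be formed from centers of $C$, sampled or not. There are at most $k^{2q+2}$ of them. Each defines two sets,
$$\{c\in C:|\varphi_o(c)|\ge h\}\qquad\text{and}\qquad\{c\in C:|c-o|\le2gh\}.$$
Add the set of centers within distance $R_0$ of $x$. This family has at most $k^{2q+3}$ members and does not depend on $\mathcal S$. A member with more than $k/B^2$ elements misses $\mathcal S$ with probability at most $e^{-s/B^2}\le k^{-2q-4}$.

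So with probability at least $1-1/k$, every member that misses $\mathcal S$ has at most $k/B^2$ elements. The largest such member therefore has expected size $O(k/B^2)$.

**Time.** Finding $a$ and running the walk take time $\tilde O(k^{0.05})$ per point. By the previous paragraph and Lemma 2.2, step 2 and the ball scan in step 4 take expected time $\tilde O(k/B^2)$ per point. The contents of each ball are computed once per name, in time $\tilde O(k)$.

For the rest of step 4, group the stuck points by name. Apply Lemma 4.4 to each group, with the vectors $u_o(c)$ and $v_x=(x-o)/(gh)$. The norm condition holds because
$$|x-o|^2\le1+\Delta\le2\Delta/\eta\le72g^2h^2/\eta.$$
For a stuck point, the set $\{c:|\varphi_o(c)|\ge h\}$ misses $\mathcal S$. Hence the values of $V$ sum to $O(nk/B^2)$ in expectation. The total time is $\tilde O(nk/B+k^{1.55})=\tilde O(nk/B)$. ∎

In moderate dimension, the loss in step 1 can be removed.

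**Proposition 4.7** [Proof in Section 7.3]. *With $\kappa=16+d/\log k$, there is a $1$-cover routine with overhead $k^{1-\Omega(\log\log\kappa/\log\kappa)}$.*

*Proof of Theorem 1.1.* Reduce the dimension as in Section 2.3 and apply Theorem 3.2, after dividing $\varepsilon$ by a suitable constant. Part (a) uses Proposition 4.2, and part (b) uses Proposition 4.3. Part (c) uses the faster of Proposition 4.6, with $\eta=\varepsilon$, and Proposition 4.7. ∎

## 5 Limits of Fast Labeling

### 5.1 Comparison with random inputs

In the *light bulb problem* with correlation $\theta$, we receive vectors $a_1,\dots,a_k,b_1,\dots,b_k\in\{\pm1\}^d$. They are independent and uniform, except that for one uniformly random pair $(i^*,j^*)$, the vector $a_{i^*}$ is a *noisy copy* of $b_{j^*}$. This means that each coordinate agrees independently with probability $(1+\theta)/2$. The task is to find this pair.

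**Theorem 5.1** [Proof in Section 7.2]. *Fix $\alpha\ge1$ and $\theta\in(0,1)$ with $\gamma:=1-\alpha(1-\theta^2)>0$. Let $k$ be large and $d\ge100\gamma^{-1}\ln k$. Suppose that an algorithm computes $\alpha$-labelings for $k$-means with probability at least $1/2$. Then one call to it on $O(k)$ points and $k$ centers, plus $O(kd)$ time, solves the light bulb problem with probability at least $\gamma/10$.*

As $\theta$ decreases to $\sqrt{1-1/\alpha}$, Theorem 1.1(b) gives the exponent $2/(1+\theta)$ for the light bulb problem. This is exactly Dubiner's exponent, which is optimal for bucketing methods [17]. Any improvement to (b) must therefore beat bucketing on random inputs.

For $\alpha=1+\varepsilon$ and $\theta^2=2\varepsilon$, the theorem applies in dimension $\kappa\log k$ with $\kappa=\Theta(1/\varepsilon)$. There the planted correlation exceeds the largest chance correlations by only a constant factor. We know of no algorithm for this regime that beats $k^{2-\Theta(\log\log\kappa/\log\kappa)}$, the bound that Alman, Andoni and Zhang [1] obtain for the closest pair of random vectors. Theorem 1.1(c) has savings of the same order on every input.

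### 5.2 Takeaways

Running any clustering algorithm on a Fast-Coreset [16] and then applying Fast-Labels gives a fully labeled clustering with no $nk$ term. Part (a) is near-linear in low dimension, part (b) suits a moderate loss in cost, and part (c) suits very small losses.

The results have limits. Theorem 5.1 is a barrier and not an unconditional lower bound. The constants in (b) and (c) are large, and we make no claim about practical speed. Finally, Theorem 3.2 counts points with multiplicity, so it does not cover arbitrarily weighted inputs.

## 6 Conclusion

We showed that the cost of $k$ given centers can be matched, with $k$ clusters, faster than the known methods find nearest centers. Under SETH, the two problems are separated in low dimension. The only freedom we used is that of moving centers.

Two questions remain open. First, our time per point does not improve as $n$ grows, while hashing reaches near-linear time once $n\ge k^{\Theta(1/\varepsilon^2)}$. Does $n\ge k^{\Theta(1/\varepsilon)}$ suffice for labeling, as (1) suggests? Second, can centers be exchanged in the same way under capacity or fairness constraints?

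## 7 Proofs and Extensions

### 7.1 Proof of Lemma 4.4

Split the vectors $u_j$ into $\lceil k/B\rceil$ blocks of size at most $B$. For a vector $v=v_i$ and a block $\mathcal B$, let
$$\Sigma(v,\mathcal B)=\sum_{u\in\mathcal B}\langle v,u\rangle^{2t}.$$
This is at least $1$ if the block contains a vector that we must report for $v$. It is at most $Bg^{-2t}\le1/4$ if $|\langle v,u\rangle|<1/g$ for all $u\in\mathcal B$. It therefore suffices to estimate every $\Sigma(v,\mathcal B)$ within $1/4$, and to scan the block whenever the estimate exceeds $1/2$. These scans cost $\tilde O(BV)$.

Let $\psi(w)=\prod_{l=1}^{2t}\langle\xi_l,w\rangle$, for independent standard Gaussian vectors $\xi_l$. Then
$$\mathbb E[\psi(v)\psi(u)]=\langle v,u\rangle^{2t},\qquad \mathbb E[\psi(v)^2\psi(u)^2]=\big(|v|^2|u|^2+2\langle v,u\rangle^2\big)^{2t}\le(216/\eta)^{2t}.$$
So $\psi(v)\sum_{u\in\mathcal B}\psi(u)$ is an unbiased estimate of $\Sigma(v,\mathcal B)$, with variance at most $B^2(216/\eta)^{2t}$. By Chebyshev's inequality, the average of $D=\lceil64B^2(216/\eta)^{2t}\rceil$ independent copies is within $1/4$ with probability at least $3/4$. Since $B^2\le L^t/16$ and $L$ is large,
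$$D\le\eta^{-3t}\le k^{0.03}.$$

All these averages are the entries of one product of an $n'\times D$ matrix with a $D\times\lceil k/B\rceil$ matrix. The two matrices take time $\tilde O((n'+k)D)$ to write down. Coppersmith [12] multiplies an $N\times N^{0.17}$ matrix by an $N^{0.17}\times N$ matrix in $N^2\,\mathrm{polylog}\,N$ operations. Tiling with $N=\lceil\sqrt k\rceil$ computes our product in time $\tilde O((n'+\sqrt k)k/B)$.

Taking entrywise medians over $O(\log n)$ repetitions makes all estimates correct with probability $1-n^{-10}$. On failure the scans cost at most $\tilde O(n'k)$, which is negligible in expectation. ∎

### 7.2 Proof of Theorem 5.1

Let $J=\lceil16/\gamma\rceil$ and $N=k\lceil(32\alpha+4J)/\gamma\rceil$. Take $C=\{\theta b_1,\dots,\theta b_k\}$. Generate $N$ *synthetic* points, each a noisy copy of an independent uniformly chosen *parent* $b_j$. Let $P$ consist of these points and $a_1,\dots,a_k$, in random order, and let $\sigma$ be the labeling returned.

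The synthetic points and $a_{i^*}$ are the *noisy* points. Noisy points with the same parent form a *family*, and every other $a_i$ is a family by itself. Call $x$ *served* by the center $\sigma(x)$ if $|x-\sigma(x)|^2\le(1-\gamma/4)d$.

**Many points are served.** A noisy copy of $b_j$ has expected squared distance $(1-\theta^2)d$ from $\theta b_j$, and each $a_i$ costs at most $4d$. By Hoeffding's inequality and the choice of $N$, with probability $1-o(1)$,
$$\alpha\cdot\mathrm{cost}_2(P,C)\le\alpha Nd\Big(1-\theta^2+\frac\gamma{4\alpha}\Big)=(1-3\gamma/4)Nd.$$
If the algorithm succeeds, then at most $(1-\gamma/2)N$ points are unserved. So at least $\gamma N/2$ noisy points are served.

**Each center serves few families.** A point $x$ served by $c$ has $c\ne0$ and $\langle x,c/|c|\rangle\ge\sqrt{\gamma d}/2$. Hence the sum $W$ of any $J$ points served by the same center satisfies $|W|^2\ge J^2\gamma d/4$.

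Condition on the indices of all parents. Any $J$ points from distinct families are independent and uniform, so their sum satisfies the sub-Gaussian bound $\mathbb E\exp(|W|^2/(4J))\le2^{d/2}$. Thus
$$\Pr\big[|W|^2\ge J^2\gamma d/4\big]\le2^{d/2}e^{-J\gamma d/16}\le e^{-J\gamma d/32}\le k^{-3J}.$$
There are $O(k)^J$ such tuples. So with probability $1-o(1)$, every possible center serves fewer than $J$ families.

**Decoding.** Call a served noisy point *good* if its center also serves another point of its family. At most $kJ\le\gamma N/4$ served noisy points are not good. So with probability at least $1/2-o(1)$, at least $\gamma N/4$ noisy points are good.

Given $b_1,\dots,b_k$, the $N+1$ noisy points with their parents are independent and identically distributed, and the input order is random. By symmetry, $a_{i^*}$ is good with probability at least $\gamma/9$.

For each center, list the fewer than $J$ parents of the synthetic points that it serves, and abort if a list is longer. Compare every served $a_i$ with its center's list, and return the pair with the largest inner product. If $a_{i^*}$ is good, the planted pair is among those compared. Since $\theta^2\ge\gamma$, Hoeffding's inequality shows that with probability $1-o(1)$ it is the only pair $(a_i,b_j)$ with inner product above $\theta d/2$. ∎

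### 7.3 Extension to Moderate Dimension

*Proof of Proposition 4.7.* We may assume that $k$ is large. Split the coordinates into $T=\lceil d/w\rceil$ blocks of at most $w=\lfloor0.04\log_9k\rfloor$ coordinates each. Run the routine of Proposition 4.6 with $\eta=\min\{\eta_0,1/(4T)\}$, where $\eta_0$ is a small absolute constant. Then $1/\eta=O(\kappa)$. Unless that routine uses brute force, which is exact, we have $T\le1/\eta\le k^{0.01}$.

Only step 1 of the routine gives labels at distance more than $1$. We repair it as follows. For each block, of size $w'$, take the nonzero points of $\mathbb Z^{w'}/\sqrt{w'}$ of norm at most $3/2$ and normalize them. By the count in Proposition 4.2, all blocks together give a set $\mathcal U$ of at most $T9^w\le k^{0.05}$ unit vectors.

Every unit vector in $\mathbb R^d$ has a block of norm at least $1/\sqrt T\ge2\sqrt\eta$. Once normalized, that block is within distance $1/2$ of one of our lattice points, and so makes an angle of at most $30^\circ$ with it. Hence every unit vector has inner product at least $\sqrt\eta$ with some $u\in\mathcal U$.

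Suppose $1<|x-a|^2\le1+\eta$, and choose such a $u$ for the direction of $x-a$. Then
$$|x-a-\sqrt\eta\,u|^2\le|x-a|^2-2\eta|x-a|+\eta\le1.$$
We open $a+\sqrt\eta\,u$ and label $x$ with it. This takes time $\tilde O(k^{0.05})$ per point and adds at most $s|\mathcal U|\le k^{0.1}$ centers, so the total stays within the budget $m\ge k^{0.2}$. ∎
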